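\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\def\calX{{\cal X}}
\def\calY{{\cal Y}}
\def\calA{{\cal A}}
\def\calE{{\cal E}}
\def\calF{{\cal F}}
\def\calK{{\cal K}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharp-order remainders in fully bilinear comparisons\\ over symmetric sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Stojnic's fully bilinear comparison principle says that a nested free energy, with inverse temperature $\beta$ and nesting exponent $s$, cannot increase when two decoupled linear Gaussian processes are interpolated to a bilinear one. We show by how much it must decrease when the index sets $\calX$ and $\calY$ are finite, origin-symmetric subsets of unit spheres. Let $w(\calX)$ and $w(\calY)$ be their Gaussian widths and let $w$ be the smaller one. The decrease is at least $c\min\{\beta s,w^{-1/3}\}$ for $s>0$ and at least $c\min\{\beta|s|,w(\calX)^{-1}\}$ for $s<0$. The constant $c$ is absolute and both exponents are optimal. As a consequence, Chevet's inequality improves by $cw^{-1/3}$ for any two symmetric compact sets of radius one. For Euclidean spheres this is the Tracy--Widom scale of the largest singular value. Gordon's lower bound for an $m$-row Gaussian matrix on a symmetric subset $\calX$ of the sphere similarly improves by $c(\kappa)w(\calX)^{-1/3}$ when $w(\calX)\le(1-\kappa)\sqrt m$.

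\vspace*{0.25in} \noindent {\bf Index Terms: Random processes; comparison principles; Gaussian width; Tracy--Widom scale}.

\section{Introduction}
\label{sec:intro}

This paper is about how much is lost in a Gaussian comparison. Let $G$ be an $m\times n$ matrix with i.i.d.\ standard normal entries. Write $w(\calX)=\mE\max_{x\in\calX}h^Tx$ for the Gaussian width of a set, where $h$ is a standard normal vector. For compact subsets of the unit spheres, the principles of Slepian \cite{Slep62} and Gordon \cite{Gordon85,Gordon88} (see also \cite{Chevet78,Kahane86}) give
\begin{equation}\label{eq:classical}
\mE\max_{x\in\calX}\max_{y\in\calY}y^TGx\le w(\calY)+w(\calX),\qquad
\mE\min_{x\in\calX}\max_{y\in\calY}y^TGx\ge w(\calY)-w(\calX).
\end{equation}
Stojnic \cite[Theorem 1]{Stojnic16} derived both from one statement. He showed that a function $\psi(t)$, which depends on two parameters $\beta$ and $s$ and is recalled in (\ref{eq:psi}) below, is non-increasing on $[0,1]$. The two parts of (\ref{eq:classical}) are the limits $\beta\to\infty$ of $\psi(1)\le\psi(0)$ for $s>0$ and for $s<0$.

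Much has been done since. Nested levels of lifting were added to the interpolation in \cite{Stojnic23}. The free energies of bipartite models on cubes and on spheres were identified in \cite{CIM26,CM26}; on the scale of (\ref{eq:classical}), such results have precision $o(\sqrt n)$. The two-sided theory of convex problems \cite{TOH15} was extended to matrix variables in \cite{GMH27}. Bosch \cite{Bosch26} obtained an asymptotic matrix version of Gordon's inequality without convexity. In the vector case he also expressed the gap as a Gibbs average and deduced a criterion for equality. None of these results gives a positive lower bound on the gap in terms of the widths of general sets.

The finest information that we know concerns two full spheres. There the first inequality in (\ref{eq:classical}) is tight to leading order, and the next order is the Tracy--Widom scale $n^{-1/6}$ \cite{TW96,Johnstone01,LR10}. That analysis works with eigenvalues, and a general pair of sets has none.

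We prove that this scale is a lower bound for all symmetric sets. If $\calX=-\calX$ and $\calY=-\calY$ are finite subsets of the unit spheres, then
\begin{equation}\label{eq:summary}
\sqrt n\,\big(\psi(0)-\psi(1)\big)\ \ge\
\begin{cases}
c\min\big\{\beta s,\ \min(w(\calX),w(\calY))^{-1/3}\big\}, & s>0,\\[2pt]
c\min\big\{\beta|s|,\ w(\calX)^{-1}\big\}, & s<0,
\end{cases}
\end{equation}
with an absolute constant $c>0$. Square matrices show that both exponents are optimal. The exponent $1/3$ is attained at the largest singular value and the exponent $1$ at the smallest. Without symmetry there is no positive bound in terms of $\beta$, $s$ and the widths (Section \ref{sec:der}). In the limit $\beta\to\infty$ with $s>0$ we also remove the restriction to unit vectors, which gives a remainder in Chevet's inequality for every pair of norms.

The proof supplies a matrix to take the place of the missing spectrum. It is the averaged Hessian of the free energy with respect to the decoupled fields. If the gap is small, this Hessian must evolve along the interpolation almost like a resolvent. Such an evolution concentrates it on fewer and fewer directions, which is eventually incompatible with a small gap. The interpolation is that of \cite{Stojnic16}. The improved Poincar\'e inequality for even functions and the use of Hermite expansions are standard \cite{CFM04,Chatterjee14}. The resolvent evolution is familiar from the method of characteristics for random matrices \cite{vSW19,AH20}, and following a matrix process through a spectral potential is an idea from stochastic localization \cite{Eldan13}.

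The presentation has two main parts: 1) in Section \ref{sec:generic} we derive the evolution of the Hessian and obtain a generic remainder, valid for either sign of $s$; and 2) in Section \ref{sec:tw} we upgrade the remainder to the Tracy--Widom scale. Each part ends with the limit $\beta\to\infty$ and an example that shows optimality.

\section{A bilinear comparison form with a remainder}
\label{sec:generic}

Let $\calX\subset S^{n-1}$ and $\calY\subset S^{m-1}$ be finite, nonempty and symmetric about the origin. Their widths are then at least $\sqrt{2/\pi}$. Let $G\in\mR^{m\times n}$, $g\in\mR^m$, $h\in\mR^n$ and $u\in\mR$ have independent standard normal components. For $\beta>0$ and $s\ne0$ the interpolating function of \cite{Stojnic16} is
\begin{equation}\label{eq:psi}
\psi(t)=\frac{1}{\beta|s|\sqrt n}\,\mE\log\sum_{x\in\calX}\Big(\sum_{y\in\calY}
e^{\beta\left(\sqrt t\,(y^TGx+u)+\sqrt{1-t}\,(g^Ty+h^Tx)\right)}\Big)^s .
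\end{equation}
We work with a larger class of functions. Let $\theta>0$ and let $f:\calX\to\mR$ be even. Let $U:\mR^m\to\mR$ be even and smooth, with $|\nabla U|\le1$ and bounded higher derivatives. For $A\in\mR^{m\times n}$ and $\xi=(h,g)\in\mR^{n+m}$ set
\begin{equation}\label{eq:V}
V(A,\xi)=\frac1\theta\log\sum_{x\in\calX}e^{\theta\left(U(Ax+g)+h^Tx+f(x)\right)}.
\end{equation}
The substitution $x\to-x$ shows that $V$ is even in $\xi$. Let $B_t$ be an $m\times n$ matrix of independent standard Brownian motions, started at a deterministic matrix $B_0$ and independent of the standard normal vector $\xi$. Define
\begin{equation}\label{eq:Gamma}
\Psi(t)=\mE\,V(B_t,\sqrt{1-t}\,\xi),\qquad \Gamma=\Psi(0)-\Psi(1).
\end{equation}
Since $\mE u=0$ and $-h$ has the law of $h$, we have $\Psi=\sqrt n\,\psi$ for the choice
\begin{equation}\label{eq:choice}
\theta=\beta|s|,\qquad U(v)=\frac{\sign(s)}{\beta}\log\sum_{y\in\calY}e^{\beta y^Tv},\qquad f=0,\qquad B_0=0 .
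\end{equation}

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the Frobenius norm of a matrix or of an array of matrices. The matrices $P$ and $Q$ are the orthogonal projections of $\mR^{n+m}$ onto its first $n$ and its last $m$ coordinates. The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, are absolute unless a dependence is indicated.

\subsection{Computing $\frac{d\Psi(t)}{dt}$}
\label{sec:der}

Write $\la\cdot\ra$ for the average over $x\in\calX$ with weights proportional to the terms in (\ref{eq:V}). Inside such averages $y=\nabla U(Ax+g)$ and $z=(x,y)$, and a prime denotes an independent copy. Differentiation gives
\begin{equation}\label{eq:grad}
\nabla_AV=\la yx^T\ra,\qquad \nabla_\xi V=\la z\ra,\qquad
\nabla^2_\xi V=\theta\big(\la zz^T\ra-\la z\ra\la z\ra^T\big)+\diag\big(0,\la\nabla^2U\ra\big).
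\end{equation}
Because $|x|=1$, we also have $\tr\nabla_A^2V=\la\tr\nabla^2U\ra+\theta\big(\la|y|^2\ra-\|\la yx^T\ra\|^2\big)$. Therefore
\[
\frac1\theta\big(\tr\nabla^2_\xi V-\tr\nabla_A^2V\big)=\|\nabla_AV\|^2+1-|\nabla_\xi V|^2=D,
\qquad D=\big\la(1-x^Tx')(1-y^Ty')\big\ra\ge0 .
\]
Fix $A$, $\xi_0$ and $\tau>0$, and put $V_v=V(A+\sqrt v\,G,\,\xi_0+\sqrt{\tau-v}\,\xi)+\sqrt v\,u$ for $0\le v\le\tau$. For a smooth function $\phi$ with $\phi'$ and $\phi''$ bounded, Gaussian integration by parts yields
\begin{equation}\label{eq:interp}
\frac{d}{dv}\mE\,\phi(V_v)=\frac12\,\mE\big[\big(\phi''(V_v)-\theta\phi'(V_v)\big)D\big].
\end{equation}
Taking $\phi$ to be the identity recovers the comparison of \cite{Stojnic16}, which we need in two forms:
\begin{equation}\label{eq:mono}
\Psi'(t)=-\frac\theta2\,\mE D\le0,\qquad
\mE\,V(A+\sqrt\tau\,G,\xi_0)\le\mE\,V(A,\xi_0+\sqrt\tau\,\xi).
\end{equation}

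These identities do not use symmetry, and they show that a lower bound on $\Gamma$ needs some assumption. If $x^Tx'\ge1-\gamma$ on a set $\calX$, then $\Gamma\le\theta\gamma$. In high dimension such a set can have any width, however small $\gamma$ is.

\subsection{The evolution of the averaged Hessian}

The relevant range of $t$ is close to $1$, so we use a logarithmic time $\ell\ge0$ and write $\eps=e^{-\ell}$ and $t=1-\eps$. Let $\calF_\ell$ be the $\sigma$-field generated by $B$ up to time $t$. Set
\begin{equation}\label{eq:H}
F(\xi)=\frac{V(B_t,\sqrt\eps\,\xi)}{\sqrt\eps},\qquad
H_\ell=\mE_\xi\nabla^2F=\mE_\xi\big[\la z\ra\xi^T\big]=\mE_\xi\big[F(\xi)(\xi\xi^T-I)\big].
\end{equation}
The three expressions agree by integration by parts. Bessel's inequality in Gaussian space gives
\begin{equation}\label{eq:bessel}
\|PH_\ell\|\le1,\qquad\|QH_\ell\|\le1,\qquad
\big\|\mE_\xi[\zeta(\xi)(\xi\xi^T-I)]\big\|^2\le2\Var_\xi\zeta
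\end{equation}
for every square integrable $\zeta$. We measure the gap at time $\ell$ by
\begin{equation}\label{eq:delta}
\delta(\ell)=\frac{\Gamma}{\sqrt\eps}+\frac{\Gamma}{\theta\eps},
\qquad\mbox{so that}\qquad \delta(\ell)\le e^{-(T-\ell)/2}\delta(T)\quad\mbox{for }\ell\le T .
\end{equation}
In the next three steps $\delta\in(0,1]$ is any upper bound for $\delta(\cdot)$ at the times involved.

\subsubsection{Finding $\|H_\ell\|$}

Condition on $B_t$ and apply (\ref{eq:interp}) with $A=B_t$, $\xi_0=0$, $\tau=\eps$ and
\[
\phi(a)=2R^2\Big(1-\cos\frac{a/\sqrt\eps-\mE_\xi F}{R}\Big),\qquad R=\delta^{-1/3}\ge1 .
\]
The conditional mean of $\phi(V_0)$ is at most $\Var_\xi F$. Averaging over $u$ first shows that the conditional mean of $\phi(V_\eps)$ is at least $2R^2(1-e^{-1/(2R^2)})\ge1-1/(4R^2)$. Moreover $|\phi'|\le2R/\sqrt\eps$ and $|\phi''|\le2/\eps$. After averaging over $B_t$ we have $\frac\theta2\int_0^\eps\mE D\,dv=\Psi(t)-\Psi(1)\le\Gamma$. Hence
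\begin{equation}\label{eq:varlow}
\mE\Var_\xi F\ge1-\frac1{4R^2}-2R\delta\ge1-3\delta^{2/3}.
\end{equation}

Now expand $F=\sum_kF_k$ into Hermite components of degree $k$. Only even $k$ occur, since $F$ is even. We have $\mE_\xi F_2^2=\frac12\|H_\ell\|^2$ and $\sum_kk\,\mE_\xi F_k^2=\mE_\xi|\nabla F|^2\le2$. With $\rho_\ell=2-\|H_\ell\|^2\in[0,2]$, it follows that
\[
\Var_\xi F\le\tfrac12\|H_\ell\|^2+\tfrac14\rho_\ell=1-\tfrac14\rho_\ell .
\]
Together with (\ref{eq:varlow}) this gives
\begin{equation}\label{eq:rho}
\mE\rho_\ell\le12\,\delta^{2/3}.
\end{equation}

This estimate says that $z$ is almost a linear function of $\xi$. Indeed, by (\ref{eq:H}),
\begin{equation}\label{eq:linear}
\mE_\xi\la|z-H_\ell\xi|^2\ra+\mE_\xi\la2-|z|^2\ra=\rho_\ell ,
\end{equation}
and both terms on the left are nonnegative. Since $(\sqrt2-|z|)^2\le2-|z|^2$, we get $\mE_\xi(|H_\ell\xi|-\sqrt2)^2\le2\rho_\ell$. Each fixed moment of $|H_\ell\xi|$ is bounded by an absolute constant, because $\|H_\ell\|^2\le2$. The Cauchy--Schwarz inequality therefore gives
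\[
2\|H_\ell^2\|^2=\Var_\xi|H_\ell\xi|^2\le\mE_\xi\big(|H_\ell\xi|^2-2\big)^2\le C\rho_\ell^{1/2}.
\]
For a symmetric matrix $N$ define
\[
\calE(N)=\big|1-\|PN\|^2\big|+\big|1-\|QN\|^2\big|+\|N^2\| .
\]
For $N=H_\ell$ the first two terms add up to $\rho_\ell$. By (\ref{eq:rho}) and Jensen's inequality,
\begin{equation}\label{eq:defect}
\mE\,\calE(H_\ell)\le C\,\mE\rho_\ell^{1/4}\le C\delta^{1/6}.
\end{equation}

\subsubsection{Finding $\nabla_AH_\ell$}

For $i\le n$ and $j\le m$ let $W_{ij}=e_ie_{n+j}^T+e_{n+j}e_i^T$, where the $e_k$ are the coordinate vectors of $\mR^{n+m}$. Let $S(N)$ be the array $(NW_{ij}N)_{ij}$. Since $\sum_{ij}\|NW_{ij}N'\|^2\le4\|N\|^2\|N'\|^2$, the map $S$ is bounded and Lipschitz on $\{\|N\|\le3\}$, with absolute constants. So is $\calE$.

View $H_\ell$ as a function of $A=B_t$ and let $J_\ell$ be the array $(\sqrt\eps\,\partial H_\ell/\partial A_{ji})_{ij}$. By (\ref{eq:grad}) and (\ref{eq:H}),
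\[
(J_\ell)_{ij}=\mE_\xi\big[\la x_iy_j\ra(\xi\xi^T-I)\big].
\]
If $\la x_iy_j\ra$ is replaced by $(H_\ell\xi)_i(H_\ell\xi)_{n+j}$, the right side becomes exactly $H_\ell W_{ij}H_\ell$. The matrix of replacement errors has Frobenius norm at most $(1+|H_\ell\xi|)\la|z-H_\ell\xi|\ra$. By (\ref{eq:linear}) and Cauchy--Schwarz, the mean square of this quantity over $\xi$ is at most $C\rho_\ell^{1/2}$. Applying the last inequality of (\ref{eq:bessel}) to each pair $(i,j)$, we obtain
\begin{equation}\label{eq:J}
\|J_\ell\|^2\le2,\qquad \mE\|J_\ell-S(H_\ell)\|\le C\,\mE\rho_\ell^{1/4}\le C\delta^{1/6}.
\end{equation}

\subsubsection{Finding $\mE[H_{\ell'}\,|\,\calF_\ell]$}

Let $\ell'>\ell$, with corresponding $\eps'$ and $t'$, and let $\xi'$ be an independent copy of $\xi$. Given $B_t$, consider
\[
\zeta(\xi)=\frac1{\sqrt{\eps'}}\Big(\mE_{\xi'}V\big(B_t,\sqrt{\eps'}\xi+\sqrt{t'-t}\,\xi'\big)
-\mE_GV\big(B_t+\sqrt{t'-t}\,G,\sqrt{\eps'}\xi\big)\Big).
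\]
This function is nonnegative by (\ref{eq:mono}) and $2\sqrt2$-Lipschitz by (\ref{eq:grad}). Its mean $\bar\zeta=\mE_\xi\zeta$ satisfies $\mE\bar\zeta=(\Psi(t)-\Psi(t'))/\sqrt{\eps'}\le\delta$. Nonnegativity gives $\mE_\xi|\zeta-\bar\zeta|\le2\bar\zeta$, and Gaussian concentration gives $\mE_\xi|\zeta-\bar\zeta|^4\le C$. By H\"older's inequality, $\Var_\xi\zeta\le C\bar\zeta^{2/3}$. On the other hand, since $\eps'+t'-t=\eps$,
\[
\mE_\xi\big[\zeta(\xi)(\xi\xi^T-I)\big]=\mE_\xi\nabla^2\zeta=e^{-(\ell'-\ell)/2}H_\ell-\mE[H_{\ell'}\,|\,\calF_\ell].
\]
So (\ref{eq:bessel}) implies
\begin{equation}\label{eq:drift}
\mE\big\|e^{-(\ell'-\ell)/2}H_\ell-\mE[H_{\ell'}\,|\,\calF_\ell]\big\|\le C\delta^{1/3}.
\end{equation}

\subsubsection{Combining the three estimates}

By (\ref{eq:J}) and (\ref{eq:drift}), $H_\ell$ moves approximately like the matrix diffusion with generator
\[
\calA L(N)=-\frac12\tr\big(N\nabla L(N)\big)+\frac12\sum_{i,j}\nabla^2L(N)[NW_{ij}N,NW_{ij}N].
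\]
To state this precisely, choose $\nu\ge0$ with $\nabla^2U\succeq-\nu I$ everywhere. Then $H_\ell\succeq-\nu I$ by (\ref{eq:grad}). Let $\calK$ be the convex set of symmetric matrices $N$ with $\|N\|\le3$ and $N\succeq-2\nu I$.

\begin{lemma}\label{lem:transfer}
Let $0\le\ell_0\le\ell_1\le\ell_0+1$, and let $\delta\in(0,1]$ satisfy $\delta(\ell_1)\le\delta$. Let $L(\ell,N)$ be smooth near $[\ell_0,\ell_1]\times\calK$. Suppose that on this set, for some $\alpha,\Lambda\ge0$ and all symmetric $E$,
\[
\|\nabla L\|\le\Lambda,\qquad|\nabla^2L[E,E]|\le\Lambda\|E\|^2,\qquad(\partial_\ell+\calA)L\ge-\alpha-\Lambda\calE(N),
\]
where $\nabla$ acts on $N$. Then $\mE L(\ell_1,H_{\ell_1})\ge\mE L(\ell_0,H_{\ell_0})-\alpha-C\Lambda\delta^{1/9}$.
\end{lemma}
\begin{proof}
Divide $[\ell_0,\ell_1]$ into $\lceil\delta^{-2/9}\rceil$ equal pieces. Let $[\ell',\ell'']$ be one of them, of length $\tau\le\delta^{2/9}$. On this piece put
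\[
N_\ell=e^{(\ell''-\ell)/2}\,\mE[H_{\ell''}\,|\,\calF_\ell].
\]
This process stays in $\calK$ and ends at $H_{\ell''}$. In logarithmic time $dB=e^{-\ell/2}d\tilde B_\ell$, where $\tilde B$ is a standard matrix Brownian motion. The martingale representation of a smooth function of Brownian motion gives
\[
dN_\ell=-\tfrac12N_\ell\,d\ell+\sum_{i,j}(\Sigma_\ell)_{ij}\,d(\tilde B_\ell)_{ji},\qquad
\Sigma_\ell=e^{\ell''-\ell}\,\mE[J_{\ell''}\,|\,\calF_\ell].
\]
Here $\|\Sigma_\ell\|\le C$ by (\ref{eq:J}), so $\mE\|N_\ell-H_{\ell''}\|\le C\sqrt\tau$. Since $S$ and $\calE$ are Lipschitz and $N_\ell$ is $\calF_\ell$-measurable, (\ref{eq:defect}) and (\ref{eq:J}) give
\[
\mE\|\Sigma_\ell-S(N_\ell)\|+\mE\,\calE(N_\ell)\le C(\sqrt\tau+\delta^{1/6})\le C\delta^{1/9}.
\]
By It\^o's formula, the drift of $L(\ell,N_\ell)$ differs from $(\partial_\ell+\calA)L$ by at most $C\Lambda\|\Sigma_\ell-S(N_\ell)\|$. Hence
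\[
\mE L(\ell'',H_{\ell''})\ge\mE L(\ell',N_{\ell'})-\tau\alpha-C\tau\Lambda\delta^{1/9}.
\]
By (\ref{eq:drift}), replacing $N_{\ell'}$ with $H_{\ell'}$ costs at most $C\Lambda\delta^{1/3}$. Summing over the at most $2\delta^{-2/9}$ pieces proves the claim.
\end{proof}

We will apply the lemma to compositions $\Theta(\Phi(N))$, where $\Theta$ is a function of one variable. On $\calK$ we have $\sum_{ij}(\tr(\nabla\Phi\,NW_{ij}N))^2\le2\|N\,\nabla\Phi\,N\|^2\le2\|N^2\|^2\|\nabla\Phi\|^2$. The chain rule therefore reads
\begin{equation}\label{eq:chain}
\calA\,\Theta(\Phi)=\Theta'(\Phi)\,\calA\Phi+O\big(|\Theta''(\Phi)|\,\|\nabla\Phi\|^2\,\calE(N)\big).
\end{equation}

\subsection{A generic remainder}

Take $B_0=0$, and put $\bar w=\max\{1,\min(w(\calX),\theta)\}$ and $T=2\log(12\bar w)$. Suppose that $\delta(T)\le\delta_*$ for a small absolute constant $\delta_*$. We derive incompatible lower and upper bounds on $\mE\tr(PH_T)$.

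For the lower bound let $\Phi(N)=\|PNP\|^2$. We have $\|PNW_{ij}NP\|^2\ge2|PNe_i|^2|PNe_{n+j}|^2$, and so on $\calK$
\[
\calA\Phi\ge-\Phi+2\Phi\big(\|PN\|^2-\Phi\big)\ge\Phi(1-2\Phi)-C\calE(N).
\]
Fix a smooth nondecreasing $\Theta$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. By (\ref{eq:chain}), $L=\Theta(\Phi)$ satisfies the assumptions of Lemma \ref{lem:transfer} with $\alpha=0$ and $\Lambda=C$. The function $V(0,\xi)$ is the sum of $U(g)$ and a function of $h$, so $H_0$ is deterministic and block diagonal. Thus $\Phi(H_0)=\|PH_0\|^2\ge1-\rho_0\ge1/2$ by (\ref{eq:rho}).

Apply the lemma on the intervals $[T-j-1,T-j]\cap[0,T]$, $j=0,1,\dots$. By (\ref{eq:delta}) we may take $\delta=\delta_*e^{-j/2}$ on the $j$-th one. The errors are summable, and we get $\mE L(H_T)\ge1-C\delta_*^{1/9}\ge1/2$. So $\|PH_TP\|\ge1/2$ with probability at least $1/2$. The matrix $PH_TP$ is positive semidefinite by (\ref{eq:grad}), and therefore
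\begin{equation}\label{eq:trlow}
\mE\tr(PH_T)\ge\mE\|PH_TP\|\ge1/4 .
\end{equation}

For the upper bound let $\eps=e^{-T}$, $t=1-\eps$ and $\chi(a)=\mE V(B_t,(ah,\sqrt\eps g))$. The function $\chi$ is convex, with $\chi'(\sqrt\eps)=\mE\tr(PH_T)$ and $\chi(\sqrt\eps)=\Psi(t)\ge\Psi(0)-\Gamma$. For $v\ge1$,
\begin{equation}\label{eq:thermal}
\frac{d}{dv}\mE V\big(0,(\sqrt vh,g)\big)=\frac{\mE\,h^T\la x\ra}{2\sqrt v}=\frac\theta2\,\mE\big(1-|\la x\ra|^2\big)\le\frac{\min(w(\calX),\theta)}2 .
\end{equation}
So (\ref{eq:mono}) gives $\chi(2\sqrt\eps)\le\mE V(0,(\sqrt{1+3\eps}\,h,g))\le\Psi(0)+\frac32\eps\bar w$. By convexity,
\[
\mE\tr(PH_T)\le\frac{\chi(2\sqrt\eps)-\chi(\sqrt\eps)}{\sqrt\eps}\le\frac\Gamma{\sqrt\eps}+\frac32\sqrt\eps\,\bar w\le\delta_*+\frac18 .
\]
For $\delta_*<1/8$ this contradicts (\ref{eq:trlow}). We have arrived at the first result.

\begin{theorem}\label{thm:generic}
In the setting of (\ref{eq:V}) and (\ref{eq:Gamma}) with $B_0=0$, one has $\Gamma\ge c\min\{\theta,w(\calX)^{-1}\}$. In particular, for finite symmetric sets $\calX\subset S^{n-1}$ and $\calY\subset S^{m-1}$, all $\beta>0$ and all $s\ne0$,
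\[
\psi(0)-\psi(1)\ge\frac c{\sqrt n}\min\big\{\beta|s|,\ w(\calX)^{-1}\big\}.
\]
\end{theorem}
\begin{proof}
We have shown that $\delta(T)=\Gamma(12\bar w+144\bar w^2/\theta)>\delta_*$. If $\theta\le1$, then $\bar w=1$ and $\Gamma\ge c\theta$. If $\theta>1$, then $\bar w\le\theta$ and $\bar w\le\sqrt{\pi/2}\,w(\calX)$, so $\Gamma\ge c/w(\calX)$. The statement on $\psi$ is the case (\ref{eq:choice}).
\end{proof}

\subsection{$\beta\rightarrow\infty$}

Take $s=-1$ and let $\beta\to\infty$ in Theorem \ref{thm:generic}. Approximating compact sets by finite symmetric subsets gives a remainder in Gordon's minmax comparison.

\begin{corollary}\label{cor:gordon}
For all nonempty compact symmetric sets $\calX\subset S^{n-1}$ and $\calY\subset S^{m-1}$,
\[
\mE\min_{x\in\calX}\max_{y\in\calY}y^TGx\ge w(\calY)-w(\calX)+\frac c{w(\calX)} .
\]
\end{corollary}

\noindent\textbf{\underline{\emph{Optimality}}}

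\smallskip
Let $m=n$ and $\calX=\calY=S^{n-1}$. The gap is then the mean of the smallest singular value of $G$. Adding a row can only increase this singular value. The squared singular values of an $(n+1)\times n$ Gaussian matrix have joint density proportional to $\prod_ie^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|$ (see, e.g., \cite{Edelman88}). A shift of variables shows that the smallest one exceeds $a$ with probability $e^{-na/2}$. So the gap is at most $\sqrt{\pi/(2n)}\le\sqrt{\pi/2}\,/w(\calX)$. The order of the remainder in Corollary \ref{cor:gordon}, and hence in Theorem \ref{thm:generic} for $s<0$, cannot be improved.

\section{A remainder at the Tracy--Widom scale}
\label{sec:tw}

We keep the setting of (\ref{eq:V}) and (\ref{eq:Gamma}) and add one of the following two assumptions, in which $w\ge1$.
\begin{enumerate}
\item[(a)] $U$ is convex, $\nabla U$ takes values in the convex hull of a compact set $\calY$, and $w\ge\min(w(\calX),w(\calY))$. The starting point $B_0$ is arbitrary.
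\item[(b)] $B_0=0$ and $w\ge w(\calX)$. For some $K\ge0$ and $\kappa\in(0,1]$, one has $\nabla^2U\succeq-\frac KwI$ everywhere and $\mE\nabla^2U(g)\succeq-\frac{1-\kappa}wI$.
\end{enumerate}
Assumption (a) covers $s>0$, and under it we set $K=0$ and $\kappa=1$. Assumption (b) will be used for the smallest restricted singular value.

In this section $\bar w=\max\{1,\min(w,\theta)\}\le w$, and we take $\nu=K/\bar w$ in the definition of $\calK$. As in (\ref{eq:thermal}), $\tr(PH_0)=\mE\,h^T\la x\ra\le\min(w(\calX),\theta)$. Under (a) we also have $\tr(QH_0)=\mE\,g^T\la y\ra\le w(\calY)$. Thus
\begin{equation}\label{eq:trace}
\min\{\tr(PH_0),\tr(QH_0)\}\le\bar w\ \mbox{ under (a)},\qquad\tr(PH_0)\le\bar w\ \mbox{ under (b)}.
\end{equation}

The idea is as follows. The quantity $\tr H_\ell^3$ starts at order at least $1/\bar w$, and under $\calA$ it grows like $e^{3\ell/2}$. It would reach order one when $\eps=\bar w^{-2/3}$, contrary to (\ref{eq:defect}). However, $1/\bar w$ is far smaller than the error in Lemma \ref{lem:transfer}. We therefore magnify the cubic and cut it off, so that its second derivative stays bounded. Set
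\[
T=\tfrac23\log\bar w,\qquad \gamma=\tfrac1{54},\qquad \sigma=\sigma_*e^{-\gamma(T-\ell)},\qquad\eta=\sigma\bar w\,e^{-3\ell/2},
\]
where $0<\sigma_*\le1/(4K+2)$ will be chosen later. For $0\le\ell\le T$ and $N\in\calK$ define
\begin{equation}\label{eq:potential}
\Phi(\ell,N)=\tr\big(\eta N^3(I+\eta N)^{-1}\big),\qquad L(\ell,N)=\arctan\frac{\Phi(\ell,N)}\sigma .
\end{equation}
These functions are well defined because $\eta N\succeq-2K\sigma I\succeq-\frac12I$.

\subsection{Computing $(\partial_\ell+\calA)L$}

Let $\lambda_a$ be the eigenvalues of $N$ and $v_a$ corresponding orthonormal eigenvectors. Put
\[
\omega_a=\frac{\eta\lambda_a}{1+\eta\lambda_a}\in[-4K\sigma,1]\subset[-1,1],\qquad
p_a=\lambda_a^2|Pv_a|^2,\qquad q_a=\lambda_a^2|Qv_a|^2 .
\]
Then $\Phi=\sum_a\lambda_a^2\omega_a$ and $p_a+q_a=\lambda_a^2$. The sums $\sum_ap_a=\|PN\|^2$ and $\sum_aq_a=\|QN\|^2$ are both within $\calE(N)$ of $1$.

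\medskip\noindent\underline{\textbf{\emph{1) Determining the derivatives of $\Phi$}}}

\smallskip
We have $\Phi=\tr\varphi(N)$ with $\varphi(\lambda)=\eta\lambda^3/(1+\eta\lambda)$, and $\eta\varphi'(\lambda)=2\eta\lambda-1+(1+\eta\lambda)^{-2}$. Hence $\varphi'(\lambda_a)=\lambda_a(3\omega_a-\omega_a^2)$. The divided difference of $\varphi'$ at $\lambda_a$ and $\lambda_b$ is
\begin{align}
k_{ab}&=2-(1-\omega_a)(1-\omega_b)(2-\omega_a-\omega_b)\nonumber\\
&=(3\omega_a-\omega_a^2)+(3\omega_b-\omega_b^2)-\omega_a\omega_b(4-\omega_a-\omega_b).\label{eq:k}
\end{align}
We have $\nabla\Phi=\varphi'(N)$, and the Daleckii--Krein formula \cite[Section V.3]{Bhatia97} gives $\nabla^2\Phi[E,E]=\sum_{a,b}k_{ab}(v_a^TEv_b)^2$. In particular $\|\nabla\Phi\|\le C$ and $|\nabla^2\Phi[E,E]|\le C\|E\|^2$ on $\calK$, however large $\eta$ is. Finally, $\eta\,\partial_\eta\omega_a=\omega_a-\omega_a^2$, so
\begin{equation}\label{eq:timeder}
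\partial_\ell\Phi=\Big(\gamma-\frac32\Big)\sum_a\lambda_a^2(\omega_a-\omega_a^2).
\end{equation}

\noindent\underline{\textbf{\emph{2) Determining $\calA\Phi$}}}

\smallskip
From the definition of $W_{ij}$,
\[
\sum_{i,j}(v_a^TNW_{ij}Nv_b)^2=p_aq_b+q_ap_b+2(v_a^TNPNv_b)(v_a^TNQNv_b).
\]
The last terms have absolute sum over $a$ and $b$ at most $2\|NPN\|\,\|NQN\|\le2\|N^2\|^2\le C\calE(N)$. So the second order part of $\calA\Phi$ equals $\sum_{a,b}k_{ab}p_aq_b+O(\calE(N))$. The first order part equals $-\frac12\sum_a\lambda_a^2(3\omega_a-\omega_a^2)$. Using (\ref{eq:k}) we find
\[
\calA\Phi=\frac12\sum_a\lambda_a^2(3\omega_a-\omega_a^2)-\sum_{a,b}p_aq_b\,\omega_a\omega_b(4-\omega_a-\omega_b)+O(\calE(N)).
\]
Adding (\ref{eq:timeder}) gives
\[
(\partial_\ell+\calA)\Phi=\gamma\Phi+(1-\gamma)\sum_a\lambda_a^2\omega_a^2-\sum_{a,b}p_aq_b\,\omega_a\omega_b(4-\omega_a-\omega_b)+O(\calE(N)).
\]
The second term is nonnegative. The double sum is at most $6(\sum_a\lambda_a^2|\omega_a|)^2$ in absolute value. Since $|\omega_a|\le\omega_a+8K\sigma$, we also have $\sum_a\lambda_a^2|\omega_a|\le\Phi+72K\sigma$. Therefore
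\begin{equation}\label{eq:growth}
(\partial_\ell+\calA)\Phi\ge\gamma\Phi-C(K)(\Phi^2+\sigma^2)-C\calE(N).
\end{equation}
Because $\partial_\ell\sigma=\gamma\sigma$, (\ref{eq:chain}) and (\ref{eq:growth}) now yield
\begin{equation}\label{eq:Lgrowth}
(\partial_\ell+\calA)L=\frac{\sigma}{\sigma^2+\Phi^2}\big((\partial_\ell+\calA)\Phi-\gamma\Phi\big)+O\big(\sigma^{-2}\calE(N)\big)
\ge-C(K)\sigma-C\sigma^{-2}\calE(N).
\end{equation}
The first two derivatives of $L$ in $N$ are bounded by $C\sigma^{-2}$, in the sense of Lemma \ref{lem:transfer}.

\medskip\noindent\underline{\textbf{\emph{3) Determining $L$ at the two ends}}}

\smallskip
From now on suppose that $\delta(T)\le\delta_*$ for some $\delta_*\in(0,1]$. At $\ell=T$ we have $\eta=\sigma$. Hence $|L|\le|\Phi|/\sigma\le2\sum_a|\lambda_a|^3\le2\|N\|\,\|N^2\|$, and (\ref{eq:defect}) gives
\begin{equation}\label{eq:end}
\mE L(T,H_T)\le C\delta_*^{1/6}.
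\end{equation}

At $\ell=0$ we take $N=H_0$, and $\eta=\sigma\bar w$. Under (a) the matrix $H_0$ is positive semidefinite. Under (b) it is block diagonal, with a positive semidefinite upper block and with lower block $\mE\nabla^2U(g)$. In both cases $\lambda_a>0$ whenever $p_a>0$. If $\tr(PH_0)\le\bar w$, then Cauchy--Schwarz over these indices gives
\[
\Big(\sum_ap_a\Big)^2\le\Big(\sum_ap_a\omega_a\Big)\sum_a\frac{p_a}{\omega_a}
=\Big(\sum_ap_a\omega_a\Big)\Big(\sum_ap_a+\frac{\tr(PH_0)}\eta\Big)
\le\Big(\sum_ap_a\omega_a\Big)\frac{1+\sigma}\sigma .
\]
Here $\sum_ap_a\ge1-12\delta_*^{2/3}$ by (\ref{eq:rho}). The remaining part of $\Phi$ is $\sum_aq_a\omega_a$. It is nonnegative under (a) and at least $-(1-\kappa)\sigma/(1-\sigma)$ under (b).

By (\ref{eq:trace}), the only other possibility is that (a) holds and $\tr(QH_0)\le\bar w$. The same computation then applies with $p_a$ and $q_a$ exchanged. In every case
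\begin{equation}\label{eq:start}
L(0,H_0)\ge\arctan\kappa-C\big(\sigma_*+\delta_*^{2/3}\big).
\end{equation}

\noindent\underline{\textbf{\emph{Putting the steps together}}}

\smallskip
Apply Lemma \ref{lem:transfer} on the intervals $[T-j-1,T-j]\cap[0,T]$. By (\ref{eq:delta}) and (\ref{eq:Lgrowth}), on the $j$-th one we may take
\[
\delta=\delta_*e^{-j/2},\qquad\alpha=C(K)\sigma_*e^{-\gamma j},\qquad\Lambda=C\sigma_*^{-2}e^{2\gamma j}.
\]
Since $2\gamma-\frac1{18}=-\gamma$, both errors are summable in $j$, uniformly in $T$. Combining the result with (\ref{eq:end}) and (\ref{eq:start}), we obtain
\begin{equation}\label{eq:contra}
\arctan\kappa\le C(K)\sigma_*+C\sigma_*^{-2}\delta_*^{1/9}.
\end{equation}
This fails if we choose first $\sigma_*$ and then $\delta_*$ small enough in terms of $K$ and $\kappa$. The main result follows.

\begin{theorem}\label{thm:tw}
In the setting of (\ref{eq:V}) and (\ref{eq:Gamma}), one has $\Gamma\ge c\min\{\theta,w^{-1/3}\}$ under assumption (a), and $\Gamma\ge c(K,\kappa)\min\{\theta,w^{-1/3}\}$ under assumption (b). Moreover, for finite symmetric sets $\calX\subset S^{n-1}$ and $\calY\subset S^{m-1}$, all $\beta>0$, all $s>0$ and all $t\in[0,1]$,
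\begin{equation}\label{eq:main}
\psi(t)-\psi(1)\ge\frac c{\sqrt n}\min\left\{\beta s(1-t),\ \frac{\sqrt{1-t}}{\min(w(\calX),w(\calY))^{1/3}}\right\}.
\end{equation}
\end{theorem}
\begin{proof}
The failure of (\ref{eq:contra}) shows that $\delta(T)=\Gamma(\bar w^{1/3}+\bar w^{2/3}/\theta)>\delta_*$. If $\theta\le1$, then $\bar w=1$ and $\Gamma\ge\delta_*\theta/2$. If $\theta>1$, then $\bar w\le\theta$ and $\Gamma\ge\delta_*\bar w^{-1/3}/2\ge\delta_*w^{-1/3}/2$. Under (a) the constant $\delta_*$ is absolute.

For (\ref{eq:main}) use the choice (\ref{eq:choice}), let $\eps=1-t>0$, and condition on $B_t$. The function $V(\sqrt\eps A,\sqrt\eps\xi)/\sqrt\eps$ is again of the form (\ref{eq:V}), with $\theta\sqrt\eps$ in place of $\theta$ and $U(\sqrt\eps\,\cdot)/\sqrt\eps$ in place of $U$. Assumption (a) holds for it, with starting point $B_t/\sqrt\eps$ and $w=\max\{1,\min(w(\calX),w(\calY))\}$. Its gap, averaged over $B_t$, equals $(\Psi(t)-\Psi(1))/\sqrt\eps$. Now apply the first statement and recall that both widths are at least $\sqrt{2/\pi}$.
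\end{proof}

\subsection{$\beta\rightarrow\infty$}

Take $B_0=0$ and let $\theta\to\infty$ in Theorem \ref{thm:tw}. For a finite symmetric $\calX\subset S^{n-1}$ and an even $f$, this gives
\begin{equation}\label{eq:zero}
\mE\max_{x\in\calX}\big(U(Gx)+f(x)\big)\le\mE U(g)+\mE\max_{x\in\calX}\big(h^Tx+f(x)\big)-c\,w^{-1/3}
\end{equation}
under (a), and the same bound with $c(K,\kappa)$ under (b). Convolution with a narrow Gaussian approximates a Lipschitz function uniformly. It preserves evenness, rotation invariance, the Lipschitz bound and any pointwise lower bound on the Hessian. In particular, (\ref{eq:zero}) holds for every even convex $1$-Lipschitz $U$, with $w=\max\{1,w(\calX)\}$.

\subsubsection{$s>0$ -- a remainder in the Slepian--Chevet max comparison}

In this limit the sets need not lie on spheres. Write $r(\calX)=\max_{x\in\calX}|x|$. For symmetric compact sets, Chevet's inequality with constant one \cite{Chevet78,Gordon85} states that
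\begin{equation}\label{eq:chevet}
\mE\max_{x\in\calX,\,y\in\calY}y^TGx\le r(\calY)w(\calX)+r(\calX)w(\calY).
\end{equation}
By homogeneity it is enough to consider sets of radius one.

\begin{corollary}\label{cor:chevet}
For all compact symmetric sets $\calX\subset\mR^n$ and $\calY\subset\mR^m$ with $r(\calX)=r(\calY)=1$,
\[
\mE\max_{x\in\calX,\,y\in\calY}y^TGx\le w(\calX)+w(\calY)-c\,\min(w(\calX),w(\calY))^{-1/3}.
\]
\end{corollary}
\begin{proof}
We may assume that the sets are finite, contain the origin, and have at most one nonzero point on each ray. We may also assume that $w_1=w(\calX)\le w_2=w(\calY)$. Note that $w_1\ge\sqrt{2/\pi}$. Let $M=\max y^TGx$ and $\Gamma_0=w_1+w_2-\mE M$. There is nothing to prove unless $\Gamma_0\le1$. Let $C_0$ be a large absolute constant.

\emph{Case $w_2\ge C_0$.} Put $\lambda=w_1+\frac34w_2$ and $U(v)=\max_{y\in\calY}y^Tv$. Consider the spherical set $\bar\calX=\{x/|x|:x\in\calX,\ |x|\ge\frac12\}$ with the even function $f(x/|x|)=\lambda(1-1/|x|)$. We have $w(\bar\calX)\le2w_1$. For this set and function the two maxima in (\ref{eq:zero}) are
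\[
\bar M=\max_{x\in\calX,\,|x|\ge1/2}\Big(\lambda+\frac{U(Gx)-\lambda}{|x|}\Big),\qquad
\bar M_0=\max_{x\in\calX,\,|x|\ge1/2}\Big(\lambda+\frac{h^Tx-\lambda}{|x|}\Big).
\]
Let $M_0=\max_{x\in\calX}h^Tx$, and let $M'$ be the maximum of $U(Gx)$ over the points of $\calX$ with $|x|<\frac12$. By (\ref{eq:chevet}), $\mE M'\le w_1+\frac12w_2$. By Gaussian concentration, $M>\lambda>\max(M',M_0)$ outside an event of probability $3e^{-cw_2^2}$. When these inequalities hold, $\bar M\ge M$ and $\bar M_0\le M_0$. All these variables have second moments at most $Cw_2^2$, so the exceptional event contributes at most $C/w_2$ to their means. Now (\ref{eq:zero}) gives $\Gamma_0\ge cw_1^{-1/3}-C/w_2$. For large $C_0$ the last term is at most half of the first.

\emph{Case $w_2<C_0$.} It suffices to show that $\Gamma_0\ge c$. Let $(x_*,y_*)$ maximize $y^TGx$ and put $\mu=\mE(|x_*||y_*|)>0$. Theorem 1 of \cite{Stojnic16} allows arbitrary norms. With $s=1$ and $\beta\to\infty$ it gives, for $0\le t\le1$,
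\[
\mE\max_{x,y}\Big(\sqrt t\,(y^TGx+|x||y|u)+\sqrt{1-t}\,(|x|g^Ty+|y|h^Tx)\Big)\le\mE\max_{x,y}\big(|x|g^Ty+|y|h^Tx\big)\le w_1+w_2 .
\]
Using only the two points $\pm(x_*,y_*)$, the left side is at least $\sqrt t\,\mE M+\sqrt{1-t}\,\mu$. Optimizing over $t$ yields $(\mE M)^2+\mu^2\le(w_1+w_2)^2$, and so $\Gamma_0\ge\mu^2/(4C_0)$.

On the other hand, by Markov's inequality $\min(|x_*|,|y_*|)\le\mu^{1/4}$ outside an event of probability $\sqrt\mu$. Consider the maximum of $y^TGx$ restricted to $|x|\le\mu^{1/4}$, and the one restricted to $|y|\le\mu^{1/4}$. Each has mean at most $(1+\mu^{1/4})w_2$ by (\ref{eq:chevet}), and standard deviation at most $\mu^{1/4}$. Since $\mE M^2\le C$, it follows that $\mE M\le w_2+C\mu^{1/4}$. Thus $\Gamma_0\ge\sqrt{2/\pi}-C\mu^{1/4}$. The two lower bounds together give $\Gamma_0\ge c$.
\end{proof}

\noindent\textbf{\underline{\emph{Optimality}}}

\smallskip
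Again let $m=n$ and $\calX=\calY=S^{n-1}$, so that the maximum $M$ is the largest singular value of $G$. Ledoux and Rider \cite[Theorem 2]{LR10} proved that $\mP(M^2\le4n(1-a))\le Ce^{-n^2a^3/C}$ for $0<a\le1$. Integrating this bound gives
\[
w(\calX)+w(\calY)-\mE M\le2\sqrt n\ \mE\Big(1-\frac{M^2}{4n}\Big)_+\le Cn^{-1/6}\le Cw(\calX)^{-1/3}.
\]
So the exponent $1/3$ is optimal in Corollary \ref{cor:chevet}. Passing to fine finite symmetric subsets of the sphere and large $\beta$ shows that it is also optimal in (\ref{eq:main}) at $t=0$.

\subsubsection{$s<0$ -- a remainder in Gordon's bound for the restricted singular value}

Square matrices rule out the exponent $1/3$ in the general minmax comparison. It does hold when $\calY$ is the whole sphere and the number of rows stays above the critical value $w(\calX)^2$ by a fixed factor.

\begin{corollary}\label{cor:escape}
Let $0<\kappa<1$ and let $\calX\subset S^{n-1}$ be nonempty, compact and symmetric, with $w(\calX)\le(1-\kappa)\sqrt m$. Then
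\[
\mE\min_{x\in\calX}|Gx|\ge\mE|g|-w(\calX)+c(\kappa)\,w(\calX)^{-1/3}.
\]
\end{corollary}
\begin{proof}
We may assume that $\calX$ is finite. If $m$ is bounded in terms of $\kappa$, then so is $w(\calX)$, and Corollary \ref{cor:gordon} suffices. Let $m$ be large, so that $w=\max\{1,w(\calX)\}\le(1-\kappa)\sqrt m$. Put $R=\kappa\sqrt m/2$. Define $U(v)=-|v|$ for $|v|\ge R$ and $U(v)=-(R^2+|v|^2)/(2R)$ for $|v|<R$.

Every Gaussian smoothing of $U$ has Hessian at least $-R^{-1}I\succeq-\frac{2/\kappa}wI$. Its mean Hessian at $g$ is a multiple of the identity by rotation invariance, and has Frobenius norm at most one by (\ref{eq:bessel}). The mean Hessian is therefore at least $-m^{-1/2}I\succeq-\frac{1-\kappa}wI$. So (b) holds with $K=2/\kappa$, and (\ref{eq:zero}) applies to $U$ with $f=0$. Since $|v|\le-U(v)\le|v|+\frac R2{\bf 1}\{|v|<R\}$, we obtain
\[
\mE\min_{x\in\calX}|Gx|\ge\mE|g|-w(\calX)+c(\kappa)w^{-1/3}-\frac R2\,\mP\Big(\min_{x\in\calX}|Gx|<R\Big).
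\]
By (\ref{eq:classical}), $\mE\min_x|Gx|\ge\sqrt m-1-w(\calX)\ge2R-1$. Gaussian concentration bounds the last probability by $e^{-(R-1)^2/2}$. Since $w^{-1/3}\ge m^{-1/6}$, the last term is absorbed once $m$ is large in terms of $\kappa$.
\end{proof}

For $\calX=S^{n-1}$ and a fixed ratio $m/n>1$, this remainder has order $n^{-1/6}$, which is the scale of the Tracy--Widom fluctuations of the smallest singular value \cite{FS10}.

\section{Conclusion}

For finite symmetric subsets of unit spheres, we strengthened the fully bilinear comparison of \cite{Stojnic16} by a remainder that depends only on $\beta|s|$ and the Gaussian widths. For large $\beta$ its order is $\min(w(\calX),w(\calY))^{-1/3}$ when $s>0$ and $w(\calX)^{-1}$ when $s<0$. The two spectral edges of a square Gaussian matrix attain these orders. In the limit $\beta\to\infty$ we obtained remainders in Chevet's inequality for all symmetric compact sets, and in Gordon's inequalities for symmetric subsets of the sphere.

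The constants produced by the argument are small, and we do not know whether Euclidean spheres give the asymptotically best ones. We have not treated vectors of unequal norms at finite $\beta$, or the lifted comparison of \cite[Section 3]{Stojnic16}.

\end{document}
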